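\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\setlist[enumerate]{label=\textnormal{(\arabic*)},parsep=0pt}

\def\bE{\mathbb{E}} \def\bG{\mathbb{G}} \def\bN{\mathbb{N}} \def\bP{\mathbb{P}}
\def\bR{\mathbb{R}} \def\bS{\mathbb{S}} \def\bZ{\mathbb{Z}}
\def\cA{\mathcal{A}} \def\cE{\mathcal{E}} \def\cG{\mathcal{G}} \def\cJ{\mathcal{J}}
\def\cL{\mathcal{L}} \def\cN{\mathcal{N}} \def\cO{\mathcal{O}} \def\cP{\mathcal{P}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Optimal width for connected loss landscapes of shallow ReLU$^k$ neural networks in nonparametric regression}
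\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider least squares regression by shallow ReLU$^k$ neural networks of bounded variation norm, from $n$ noisy samples drawn uniformly from the sphere $\bS^d$. About $n^{d/(2d+2k+1)}$ neurons are enough for the minimax rate, whereas the known guarantees against spurious valleys of the training loss require at least $n$ neurons. We close this gap for every $k\ge2$ in all dimensions, and for ReLU when $d\le3$. It is shown that, with high probability, every stationary point of every width can be pruned at no cost to $n^{d/(2d+2k+1)+\epsilon}$ neurons. Above this width, all sublevel sets of the loss are therefore connected, and every initial point is joined to every global minimizer by a path of non-increasing loss. The exponent is optimal, since slightly below it the set of global minimizers is disconnected. Thus the landscape becomes connected at the statistically optimal width, up to a factor $n^{o(1)}$. This width is smaller than $\sqrt n$.
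\end{abstract}

\section{Introduction}

A shallow neural network of width $N$ is a function
\begin{equation}\label{network}
f_\theta(x)=\sum_{l=1}^N a_l\sigma_k(x^\intercal v_l),\qquad \theta=(a_l,v_l)_{l=1}^N,
\end{equation}
where $\sigma_k(z)=\max\{z,0\}^k$, $k\in\bN$, is the ReLU$^k$ activation. When the network is fitted to $n$ samples, the width plays two roles. It determines the accuracy of the best fit, and it shapes the non-convex loss that has to be minimized in order to find this fit.

The first role is well understood. A $d$-variate function of bounded variation norm can be approximated by (\ref{network}) at the rate $N^{-(d+2k+1)/(2d)}$ \cite{bach,siegelxu}. Balancing the square of this error against the estimation error $N/n$ leads to the width
\begin{equation}\label{critical width}
N_n^*:=n^{\frac{d}{2d+2k+1}}.
\end{equation}
For ReLU, Yang and Zhou \cite[Theorem 4.2]{yz} proved that norm constrained least squares with $N\asymp N_n^*$ attains the minimax rate up to logarithms. Wider networks are treated in \cite{parhi,yz2}. Here $X\lesssim Y$ means $X\le CY$ for a constant $C$, and $X\asymp Y$ means that this holds in both directions. All these theorems concern a global minimizer of the empirical risk, which is assumed to be available.

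The second role is the subject of a separate line of work. Narrow networks can have spurious local minima \cite{safran}. Wide networks have no spurious valleys, that is, every component of a sublevel set contains a global minimizer \cite{haeffele,venturi,wang}. Their sublevel sets are even connected \cite{nguyen,kim}, which is a strong form of the mode connectivity observed in practice \cite{garipov}. For regularized ReLU networks, Kim, Mishkin and Pilanci \cite{kim} proved connectedness for $N\ge n+1$. The requirement $N\ge n$ comes from the need to free a neuron by a linear dependence among vectors of $\bR^n$. At smaller widths, it is known that one can connect two networks if the loss is allowed to increase slightly \cite{freeman,baturin}, but this does not exclude valleys. So the statistical theory asks for fewer than $\sqrt n$ neurons, and the landscape theory asks for at least $n$.

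In this paper, we show that the two widths have the same exponent when the labels are noisy. We take inputs uniformly distributed on $\bS^d$, a regression function of finite variation norm, and a fixed bound on $\sum_l|a_l|$. The results hold with high probability, for any $\epsilon>0$. In the first two we assume that $k\ge2$, or that $k=1$ and $d\le3$.
\begin{enumerate}
\item At every stationary point of the loss, whatever the width and however poor the fit, the active neurons have at most $N_n^*n^\epsilon$ distinct activation patterns.
\item If $N\ge N_n^*n^\epsilon$, then all sublevel sets are connected, a global minimizer can be reached from every point without ever increasing the loss, and the minimum equals that of the infinitely wide network.
\item The exponent is sharp. If the regression function changes sign and lies strictly inside the norm ball, and $N$ is between a constant and $cN_n^*/\log n$, then the global minimizers form a disconnected set.
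\end{enumerate}
Table \ref{table} compares these statements with earlier ones.

\renewcommand{\arraystretch}{1.4}
\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|}
\hline
Reference & Width & Sublevel sets of the loss\\
\hline
\cite{freeman,baturin} & $N\to\infty$ & connected up to a small barrier\\
\hline
\cite{kim} & $N\ge n+1$ & all connected\\
\hline
Theorem \ref{connected} & $N\ge n^{\frac{d}{2d+2k+1}+\epsilon}$ & all connected\\
\hline
Theorem \ref{disconnected} & $N_0\le N\le c\,n^{\frac{d}{2d+2k+1}}/\log n$ & not all connected\\
\hline
\end{tabular}
\caption{Landscapes of regularized shallow networks. The result of \cite{kim} is for ReLU and arbitrary data. The last two rows are for the regression model (\ref{model}).}
\label{table}
\end{table}

Section \ref{sec: stationary} states the bound for stationary points, and Section \ref{sec: proof} proves it. Section \ref{sec: landscape} applies it to the loss landscape and gives the matching lower bound. Section \ref{sec: conclusion} lists the questions that remain open.

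\section{Stationary points of shallow neural networks}\label{sec: stationary}

We first fix the notation. Let $\tau_d$ be the uniform probability measure on the unit sphere $\bS^d\subseteq\bR^{d+1}$, $d\in\bN$. As in \cite[Section 3]{yz}, infinitely wide networks on the sphere are described by
\[
\cG_{\sigma_k}(M):=\left\{f_\mu(x)=\int_{\bS^d}\sigma_k(x^\intercal v)\,d\mu(v):\ \|\mu\|\le M\right\},
\]
where $\|\mu\|$ is the total variation of the signed measure $\mu$. The variation norm $\gamma(f)$ is the least $M$ with $f\in\cG_{\sigma_k}(M)$. We observe
\begin{equation}\label{model}
Y_i=h(X_i)+\eta_i,\qquad X_i\sim\tau_d,\qquad \eta_i\sim\cN(0,V^2),\qquad i=1,\dots,n,
\end{equation}
where all $X_i,\eta_i$ are independent and $\gamma(h)<\infty$. The function $h$ and the numbers $V,M>0$ do not depend on $n$. The parameter set and the training loss are
\begin{align*}
\Theta(N,M)&:=\left\{\theta=(a_l,v_l)_{l=1}^N\in(\bR\times\bS^d)^N:\ \|a\|_1\le M\right\},\\
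\cL_{n,\lambda}(\theta)&:=\cL_n(f_\theta)+\lambda\|a\|_1,\qquad \cL_n(f):=\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2,
\end{align*}
where $\lambda\ge0$. The choice $\lambda=0$ is the spherical version of the estimator in \cite[Theorem 4.2]{yz}. Neuron $l$ is \emph{active} if $a_l\ne0$, and the \emph{activation pattern} of $v$ is the vector $(\sgn(X_i^\intercal v))_{i=1}^n$. We call $\theta$ \emph{stationary} if the loss has non-negative one-sided derivative along every smooth curve in $\Theta(N,M)$ that starts at $\theta$. In particular, local minimizers are stationary.

Stationarity is expressed by the correlation of the residual with a neuron. For $v\in\bR^{d+1}$, let
\[
q_f(v):=\frac1{\sqrt n}\sum_{i=1}^n(Y_i-f(X_i))\,\sigma_k(X_i^\intercal v).
\]
When $k=1$, all gradients are computed with the convention $\sigma_1'=1_{(0,\infty)}$. For $\Lambda\in\bR$, define
\[
Z(f,\Lambda):=\left\{v\in\bS^d:\ q_f(v)=\Lambda,\ \|\nabla q_f(v)-k\Lambda v\|_2\le n^{1/2-k}\log n\right\}.
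\]
This is the set of critical points of $q_f$ on the sphere with critical value $\Lambda$, slightly enlarged to allow for the kink of the ReLU. Our main theorem says that it is small for all $f$ and $\Lambda$ at once.

\begin{theorem}\label{main}
Suppose that $k\ge2$, or that $k=1$ and $d\le3$. Let $\epsilon>0$ and let $n$ be sufficiently large. With probability at least $1-1/n$, for every $f\in\cG_{\sigma_k}(M)$ and every $\Lambda\in\bR$, the points of $Z(f,\Lambda)$ have at most $N_n^*n^\epsilon$ distinct activation patterns.
\end{theorem}

The proof occupies Section \ref{sec: proof}. The consequence for networks is the following.

\begin{corollary}\label{prune}
Under the assumptions of Theorem \ref{main}, the following holds with probability at least $1-2/n$, for all $N\in\bN$, all $\lambda\ge0$ and all stationary points $\theta\in\Theta(N,M)$ of $\cL_{n,\lambda}$. The active neurons of $\theta$ have at most $N_n^*n^\epsilon$ activation patterns. Moreover, $\theta$ is joined by a path of constant loss to a point with at most $N_n^*n^\epsilon$ active neurons.
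\end{corollary}

\begin{proof}
We work on the event of Theorem \ref{main} for $\epsilon/2$. We also assume that $\max_i|\eta_i|\le V\sqrt{6\log n}$ and that no $d+1$ of the $X_i$ are linearly dependent. This fails with probability at most $2n^{-2}$. Write $q=q_{f_\theta}$ and $r_i=Y_i-f_\theta(X_i)$.

Increasing one $|a_l|\neq0$ and decreasing another by the same amount preserves $\|a\|_1$. By stationarity, $\sgn(a_l)q(v_l)$ therefore has the same value $\Lambda$ for all active neurons. Next, move an active $v_l$ in a unit direction $e\perp v_l$. If $k\ge2$, stationarity gives $e^\intercal\nabla q(v_l)=0$. If $k=1$, it gives
\[
\sgn(a_l)\,e^\intercal\nabla q(v_l)\le\frac1{\sqrt n}\sum_{i:\,X_i^\intercal v_l=0}|r_i|\le\frac{\log n}{\sqrt n}
\]
for every such $e$. Since $v^\intercal\nabla q(v)=kq(v)$, all active neurons lie in $Z(f_\theta,\Lambda)\cup Z(f_\theta,-\Lambda)$. So they have at most $2N_n^*n^{\epsilon/2}$ patterns.

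Let $\phi(v):=(\sigma_k(X_i^\intercal v))_{i=1}^n$ and $D_k:=\binom{d+k}{k}$. For $v$ with a given pattern, $\phi(v)$ is a homogeneous polynomial of degree $k$ in $v$, and so it stays in a subspace of dimension $D_k$. Hence the vectors $\sgn(a_l)\phi(v_l)$ span a space of dimension $R\le2D_kN_n^*n^{\epsilon/2}$. By Carath\'eodory's theorem, there is $a'$ with at most $R+1$ non-zero entries, each having the sign of the corresponding $a_l$, such that $\|a'\|_1=\|a\|_1$ and $\sum_la_l'\phi(v_l)=\sum_la_l\phi(v_l)$. The loss is constant on the segment from $a$ to $a'$.
\end{proof}

Let us comment on related results. The representer theorem provides a global minimizer with at most $n+1$ neurons \cite{bach}. For ReLU, the piecewise linearity of $q_f$ was used in \cite{dedios,delgrande} to bound the support of a solution by the total number of activation patterns, which is of order $n^d$. It is also known that random data make some convex estimators much sparser than Carath\'eodory's theorem predicts, for example in shape restricted regression \cite{meyer} and in mixture estimation \cite{polyanskiy}. Those results concern global optima. For the landscape we have to control all stationary points, and we have no bound on their estimation error. The idea that generic data force rank deficiency at stationary points, and hence a benign landscape, is borrowed from the analysis of the Burer--Monteiro method \cite{boumal}.

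\section{Proof of Theorem \ref{main}}\label{sec: proof}

The plan is to look at $q_f$ on a cube of side $\rho$ in the space of neurons. Modulo polynomials, its random part has size $\rho^{k+1/2}$ there. Its mean is negligible at this size on all but roughly $\min\{\rho^{-d},\sqrt n\rho^{k+1/2}\}\le N_n^*$ cubes. On the other cubes, the noise makes it unlikely that many critical points share one critical value. This is a quantitative form of Bulinskaya's lemma \cite{bulinskaya}. We obtain it by combining local nondeterminism, in the spirit of \cite{berman}, with Yomdin's quantitative Sard theorem \cite{yomdin}. It follows that $Z(f,\Lambda)$ hardly branches as $\rho$ decreases to $1/n$.

By rescaling and enlarging $M$, we assume that $V=1$ and $\gamma(h)\le M$. We also assume that $\epsilon\le1$ and that $n$ is large. Implied constants depend only on $d,k,M$. Put
\[
D:=d+2k+1,\qquad m:=n^{1/(2d+2k+1)},\qquad\text{so that}\quad N_n^*=m^d,\quad \sqrt n=m^{d+k+1/2}.
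\]
After one of $2(d+1)$ signed permutations of the coordinates, any $v\in\bS^d$ is a positive multiple of $\bar u:=(u^\intercal,1)^\intercal$ for some $u\in U:=[-2,2)^d$. By symmetry, it is enough to treat these $v$, with failure probability $\cO(n^{-2})$. A \emph{cube} always means a half-open dyadic cube. We write cubes in $U$ as $Q=u_Q+\rho[0,1)^d$ with $\rho\le1$.

Define $Tg(v):=\int_{\bS^d}g(x)\sigma_k(x^\intercal v)\,d\tau_d(x)$ for $v\in\bR^{d+1}$. We need one fact from harmonic analysis on the sphere, see \cite[Appendix D.2]{bach} and \cite[Proposition 3.2]{yz}.

\begin{lemma}[\cite{bach}]\label{multiplier}
On $\bS^d$, the operator $T$ multiplies the spherical harmonics of degree $\ell$ by a number $\widehat{\sigma_k}(\ell)$. If $\ell\equiv k+1\bmod2$, then $|\widehat{\sigma_k}(\ell)|\asymp(1+\ell)^{-D/2}$.
\end{lemma}

It implies that separated neurons and their derivatives are quantitatively independent. The constant below does not depend on the number of neurons.

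\begin{proposition}\label{independence}
Let $u_l\in[-2,2]^d$ be finitely many points at mutual distances at least $r\in(0,1]$. For all $c_l\in\bR$ and $b_l\in\bR^d$,
\[
\int_{\bS^d}\Big|\sum_l\big(c_l+r\,b_l^\intercal\nabla_u\big)\sigma_k(x^\intercal\bar u)\big|_{u=u_l}\Big|^2d\tau_d(x)\gtrsim r^{2k+1}\sum_l\big(c_l^2+\|b_l\|_2^2\big).
\]
\end{proposition}

\begin{proof}
Denote the sum on the left by $\Phi(x)$ and the sum on the right by $S$. Take a smooth $\chi$ that equals one near the origin and is supported in the open ball of radius $1/2$, and let
\[
\varphi(u):=\sum_l\chi\Big(\frac{u-u_l}{r}\Big)\Big(c_l+b_l^\intercal\frac{u-u_l}{r}\Big).
\]
For $v=(v',v_{d+1})\in\bS^d$ with $v_{d+1}>0$, put $\widetilde\varphi(v):=v_{d+1}^k\varphi(v'/v_{d+1})$. Extend it to a smooth function on $\bS^d$ by $\widetilde\varphi(-v)=(-1)^{k+1}\widetilde\varphi(v)$. The bumps have disjoint supports in $[-3,3]^d$, so $\|\widetilde\varphi\|_{H^p(\bS^d)}\lesssim r^{d/2-p}\sqrt S$ for $p=0$ and $p=2D$. By interpolation, the same bound holds for $p=D/2$. Lemma \ref{multiplier} then gives $w\in L^2(\tau_d)$ with $Tw=\widetilde\varphi$ on $\bS^d$ and $\|w\|_{L^2}\lesssim r^{-k-1/2}\sqrt S$. By homogeneity, $Tw(\bar u)=\varphi(u)$. Differentiating under the integral sign, we get
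\[
\langle w,\Phi\rangle_{L^2}=\sum_l\big(c_l\varphi(u_l)+r\,b_l^\intercal\nabla\varphi(u_l)\big)=S.
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The next proposition will control the mean of $q_f$. For a cube $Q$ of side $\rho$ and a function $F$ on $\bR^{d+1}$, let
\[
E_Q(F):=\inf_{\deg P\le D}\ \sup_{u\in Q}\Big(|F(\bar u)-P(u)|+\rho\,\big\|\nabla_u\big(F(\bar u)-P(u)\big)\big\|_2\Big),
\]
where $P$ runs over polynomials.

\begin{proposition}\label{drift}
If $g\in\cG_{\sigma_k}(2M)$, then $\sum_QE_Q(Tg)\lesssim\rho^{2k+1}$, where the sum is over all cubes of side $\rho$ in $U$.
\end{proposition}

\begin{proof}
Since $E_Q$ is a seminorm, it is enough to consider $g(x)=\sigma_k(x^\intercal w)$ with $w\in\bS^d$. Then $Tg$ is the arc-cosine kernel \cite{cho}. Let $\vartheta$ be the angle between $v\in\bS^d$ and $-w$. Projecting $x$ onto a plane containing $v$ and $w$, we find
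\[
Tg(v)=c_{d,k}\int_0^\vartheta\sin^k(z)\sin^k(\vartheta-z)\,dz=\vartheta^{2k+1}I(\vartheta^2),
\]
where $I$ is an entire function. This describes $Tg$ away from $w$. It also describes $Tg$ near $w$, because $Tg(v)+(-1)^kTg(-v)$ is a polynomial in $v$. Hence $Tg$ has Lipschitz derivatives of order $2k$. At distance $r$ from $\{w,-w\}$, its derivatives of order $D+1$ are $\cO(r^{2k-D})=\cO(r^{-d-1})$. The same bounds hold in the coordinate $u$.

For the $\cO(1)$ cubes whose images on the sphere are within distance $\rho$ of $\{w,-w\}$, Taylor's formula gives $E_Q(Tg)\lesssim\rho^{2k+1}$. For $i\ge0$, there are $\cO(2^{id})$ cubes at distance between $2^i\rho$ and $2^{i+1}\rho$. Each of them has $E_Q(Tg)\lesssim\rho^{D+1}(2^i\rho)^{-d-1}=2^{-i(d+1)}\rho^{2k+1}$. It remains to sum over $i$.
\end{proof}

The polynomials that we subtract from $q_f$ may have very large coefficients. We handle them by two results from tame geometry \cite{yomdin,yomdincomte}, whose constants do not depend on the coefficients.
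\begin{itemize}
\item A semialgebraic set of dimension at most $d$ in a ball of radius $R$ can be covered by $C(R/t)^d$ balls of radius $t\le R$. The constant $C$ depends only on the ambient dimension and on the number and degrees of the defining polynomials.
\item Let $P$ be a polynomial of degree at most $D$ on a ball of radius $r$ in $\bR^d$. Its values at the points where $\|\nabla P\|_2\le r'$ can be covered by $C(d,D)$ intervals of length $rr'$.
\end{itemize}

\begin{proposition}\label{jets}
Let $\deg P\le D$, let $A\ge1$, and let $t\le1$ be a power of two. There is a set $\cJ(P)\subseteq[0,1]^d\times\bR^d\times\bR$ with $|\cJ(P)|\lesssim(A/t)^d$ and the following property. If $y\in[0,1)^d$ and $\|\nabla P(y)\|_2\le2A$, then there is $(y^0,b,z)\in\cJ(P)$ such that $y^0$ is the center of the cube of side $t$ containing $y$, and
\[
\|\nabla P(y)-b\|_2\lesssim t,\qquad|P(y)+b^\intercal(y^0-y)-z|\lesssim t^2.
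\]
\end{proposition}

\begin{proof}
By the first result, the set of all such pairs $(y,\nabla P(y))$ meets $\cO((A/t)^d)$ cubes of side $t$ in $\bR^{2d}$. For each of their centers $(y^0,b)$, apply the second result to $y\mapsto P(y)+b^\intercal(y^0-y)$ with $r=r'=\sqrt d\,t$. Let $z$ run over the midpoints of the resulting intervals.
\end{proof}

We now turn to the random part of $q_f$. Let
\[
\omega:=\frac{\epsilon}{d+4},\qquad\rho_0:=n^{\omega-1},\qquad A:=(\log n)^2,\qquad
\beta:=\begin{cases}1/2,&k=1,\\1,&k\ge2.\end{cases}
\]
Choose powers of two $t\le\delta$ with
\begin{equation}\label{scales}
t^{2d+2k+2}\asymp n^{-\omega/2},\qquad\delta^{(k+1/2)(d+1)}\asymp t^{\omega/4},\qquad\text{and put}\quad J:=t^{-2d}.
\end{equation}
For a function $\psi(x,\eta)$, write $\bE_n\psi:=\frac1n\sum_i\psi(X_i,\eta_i)$ and $\bG_n\psi:=\sqrt n(\bE_n\psi-\bE\psi)$. For a cube $Q$ of side $\rho$ and $y\in[0,1]^d$, define
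\[
\psi_{Q,y}(x):=\rho^{-k-1/2}\,\sigma_k\big(x^\intercal\,\overline{u_Q+\rho y}\big)\,1_{S_Q}(x),\qquad S_Q:=\big\{x\in\bS^d:|x^\intercal\bar u_Q|\le\sqrt d\rho\big\}.
\]
If $x\notin S_Q$, then $x^\intercal\bar u$ does not vanish on the closure of $Q$. So the factor $1_{S_Q}$ only removes a polynomial of degree at most $k$ in $y$. For $g\in\cG_{\sigma_k}(2M)$, let
\[
G_{Q,g}(y):=\bG_n\big[(\eta+g)\psi_{Q,y}\big],\qquad\nabla G_{Q,g}(y):=\bG_n\big[(\eta+g)\nabla_y\psi_{Q,y}\big].
\]

\begin{proposition}\label{regularity}
There are a deterministic set $\cA\subseteq\cG_{\sigma_k}(2M)$ with $\log|\cA|\lesssim J\log n$ and an event $\cE$ of probability $1-\cO(n^{-2})$, on which $\max_i|\eta_i|\le\sqrt{6\log n}$ and the following statements hold. In them, $Q,Q'$ are any cubes of the same side $\rho\ge\rho_0$, $y,y'\in[0,1]^d$, $g\in\cG_{\sigma_k}(2M)$ and $G=G_{Q,g}$.
\begin{enumerate}
\item $|G(y)|+\|\nabla G(y)\|_2\le A$.
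\item If $\|y-y'\|_\infty\le t$, then
\[
\|\nabla G(y')-\nabla G(y)\|_2\le At^\beta,\qquad|G(y')-G(y)-\nabla G(y)^\intercal(y'-y)|\le At^{1+\beta}.
\]
\item There is $g_0\in\cA$, depending only on $g$, with $|G-G_{Q,g_0}|+\|\nabla G-\nabla G_{Q,g_0}\|_2\le At^2$.
\item If $\psi$ is a component of $(\psi_{Q,y},\nabla_y\psi_{Q,y})$ and $\psi'$ is a component of $(\psi_{Q',y'},\nabla_y\psi_{Q',y'})$, then $|\bE_n(\psi\psi')-\bE(\psi\psi')|\le An^{-\omega/2}$.
\item Every slab $\{x:|x^\intercal v|\le\sqrt d\rho_0\}$, $v\in\bS^d$, contains $\cO(n^\omega)$ of the points $X_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Psi$ be the class of bounded functions of $(x,\eta)$ that are piecewise polynomials of degree at most $2k$ on an arrangement of at most six affine hyperplanes. The sets $B=\{\psi>z\}$, with $\psi\in\Psi$ and $z\in\bR$, form a class of bounded VC dimension. By the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{boucheron}, with probability at least $1-n^{-2}$ all of them satisfy
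\[
|\bE_n1_B-\bP(B)|\lesssim\sqrt{\frac{\bP(B)\log n}{n}}+\frac{\log n}{n}.
\]
This gives (5). Integrating over the levels of the positive and negative parts of $\psi\in\Psi$, we also get
\begin{equation}\label{deviation}
|\bG_n\psi|\lesssim\|\psi\|_\infty\sqrt{p\log n}\qquad\text{whenever }p\ge\max\{\bP(\psi\ne0),\,n^{-1}\log n\}.
\end{equation}
Let $\cE$ be this event intersected with $\{\max_i|\eta_i|\le\sqrt{6\log n}\}$. On $\cE$, we may replace $\eta$ in the definition of $G$ by $\eta':=\eta1_{\{|\eta|\le\sqrt{6\log n}\}}$, which also has mean zero.

The functions $\psi_{Q,y}$ and $\nabla_y\psi_{Q,y}$ are $\cO(\rho^{-1/2})$ and are supported on a set of measure $\cO(\rho)$. Let $\|y-y'\|_\infty\le t$. If $k\ge2$, then $\nabla_y\psi_{Q,y}-\nabla_y\psi_{Q,y'}$ is $\cO(t\rho^{-1/2})$ on a set of measure $\cO(\rho)$. If $k=1$, it is $\cO(\rho^{-1/2})$ on a set of measure $\cO(t\rho)$. In both cases it vanishes elsewhere. Multiply these functions by $\eta'$ or by $\sigma_k(x^\intercal w)$, apply (\ref{deviation}), and integrate in $w$ against a measure $\mu$ representing $g$. This proves (1) and the first inequality of (2), even with $\cO(\log n)$ in place of $A$. The second inequality of (2) follows by integrating along the segment from $y$ to $y'$. Statement (4) is (\ref{deviation}) for $\psi\psi'$.

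For (3), take a $t^2$-net of $\bS^d$ with $\cO(J)$ points. Move the mass of $\mu$ to the nearest points of the net, and round the resulting coefficients toward zero to multiples of $1/n$. This defines $g_0$, and there are $n^{\cO(J)}$ possible results. Moving $w$ changes $\sigma_k(x^\intercal w)$ by $\cO(t^2)$, and the total rounding error is $\cO(J/n)=\cO(t^2)$. So (3) follows from (\ref{deviation}) in the same way as (1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $L$ be a large integer, independent of $n$, to be chosen in Step I. Implied constants do not depend on $L$. Let $\cP$ be the set of polynomials of degree at most $D$ with coefficients in $n^{-1}\bZ\cap[-n^{k+2},n^{k+2}]$.

\medskip
\textbf{Step I: a first moment estimate.}
A \emph{configuration} consists of a function $g_0\in\cA$, polynomials $P_1,\dots,P_J\in\cP$, and cubes $Q_1,\dots,Q_J$ of a common side $\rho\ge\rho_0$ at mutual distances at least $\rho$. There are at most $n^{C_1J}$ configurations, where $C_1$ does not depend on $L$.

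Fix a configuration. An \emph{array} is a family of triples $(y_{jl},b_{jl},z_{jl})\in\cJ(P_j)$, $1\le j\le J$, $1\le l\le L$, such that $\|y_{jl}-y_{jl'}\|_2\ge\delta$ for $l\ne l'$. We say that the array is \emph{hit} if, for all $j$ and $l$,
\begin{equation}\label{hit}
|G_{Q_j,g_0}(y_{jl})-z_{jl}|\le A^2t^{1+\beta},\qquad\|\nabla G_{Q_j,g_0}(y_{jl})-b_{jl}\|_\infty\le A^2t^\beta.
\end{equation}
Let $H$ be the number of arrays that are hit.

Condition on inputs $X_1,\dots,X_n$ that satisfy Proposition \ref{regularity}(4), and fix an array. The values and gradients in (\ref{hit}) form a Gaussian vector $W$ of dimension $(d+1)JL$. Its covariance $\Sigma$ is the empirical Gram matrix of the functions $\psi_{Q_j,y_{jl}}$ and their partial derivatives in $y$.

Consider the coefficient vectors $(c_{jl},c'_{jl})\in(\bR\times\bR^d)^{JL}$ such that, for each $j$, the functional $R\mapsto\sum_l\big(c_{jl}R(y_{jl})+\nabla R(y_{jl})^\intercal c_{jl}'\big)$ vanishes on polynomials of degree at most $k$. They form a subspace of codimension at most $JD_k$. For these coefficients, the factors $1_{S_{Q_j}}$ can be dropped from the corresponding linear combination. The points $u_{Q_j}+\rho y_{jl}$ are $\delta\rho$-separated. So Proposition \ref{independence} with $r=\delta\rho$ shows that the population Gram matrix is $\gtrsim\delta^{2k+1}$ on this subspace. By (\ref{scales}), it differs from $\Sigma$ in operator norm by at most
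\[
(d+1)JLAn^{-\omega/2}\lesssim LAt^{2k+2}=o(\delta^{2k+1}).
\]
Hence all but $JD_k$ eigenvalues of $\Sigma$ are at least $c\delta^{2k+1}$, and
\[
\det(\Sigma+t^4I)\ge(c\delta^{2k+1})^{(d+1)JL}\,t^{4JD_k}.
\]

Condition (\ref{hit}) says that $W$ lies in a box whose half-widths are all at least $t^2$. Let $\zeta$ be an independent standard Gaussian vector. Then $\|\zeta\|_\infty\le1$ with probability at least $2^{-(d+1)JL}$, and in this case (\ref{hit}) puts $W+t^2\zeta$ in the doubled box. Bounding the density of $W+t^2\zeta$ by $\det(\Sigma+t^4I)^{-1/2}$, we see that the array is hit with probability at most
\[
\Big(CA^{2d+2}\,t^{1+(d+1)\beta}\,\delta^{-(k+1/2)(d+1)}\Big)^{JL}t^{-2JD_k}.
\]
There are at most $(C(A/t)^d)^{JL}$ arrays. Our assumption on $k$ and $d$ means exactly that
\begin{equation}\label{kappa}
\kappa:=1+(d+1)\beta-d\ge0.
\end{equation}
Therefore, by (\ref{scales}),
\[
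\bE[H\mid X_1,\dots,X_n]\le\big(CA^{3d+2}t^{\kappa-\omega/4}\big)^{JL}t^{-2JD_k}\le t^{-\omega JL/2-2JD_k}.
\]
By Markov's inequality, $H\ge t^{-\omega JL}$ has conditional probability at most $t^{J(\omega L/2-2D_k)}$. Since $t$ is comparable to a fixed negative power of $n$, we can choose $L$ so that $t^{\omega L/2-2D_k}\le n^{-C_1-2}$. A union bound now shows that, with probability $1-\cO(n^{-2})$, the event $\cE$ occurs and
\begin{equation}\label{few hits}
H<t^{-\omega JL}\qquad\text{for every configuration.}
\end{equation}
The rest of the proof is deterministic and takes place on this event.

\medskip
\textbf{Step II: the local form of $q_f$.}
Fix $f\in\cG_{\sigma_k}(M)$ and $\Lambda$ with $Z(f,\Lambda)\neq\emptyset$. Then $|\Lambda|\le\sup_{\bS^d}|q_f|\le\sqrt n\log n$. Put $g:=h-f$, let $g_0$ be as in Proposition \ref{regularity}(3), and let $Z$ be the set of $u\in U$ with $\bar u/\|\bar u\|_2\in Z(f,\Lambda)$. The function
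\[
F(u):=q_f(\bar u)-\Lambda\|\bar u\|_2^k=\bG_n\big[(\eta+g)\sigma_k(x^\intercal\bar u)\big]+\sqrt n\,Tg(\bar u)-\Lambda\|\bar u\|_2^k
\]
satisfies $F=0$ and $\|\nabla F\|_2\lesssim n^{1/2-k}\log n$ on $Z$.

Let $\rho_0\le\rho\le1/m$. Call a cube $Q$ of side $\rho$ \emph{heavy} if $\sqrt n\,E_Q(Tg)>t^2\rho^{k+1/2}$, and \emph{light} otherwise. By Proposition \ref{drift},
\begin{equation}\label{heavy}
\#\{\text{heavy cubes of side }\rho\}\lesssim t^{-2}\sqrt n\,\rho^{k+1/2}\le t^{-2}m^d.
\end{equation}
The last term of $F$ is smooth, and Taylor's formula gives
\[
\rho^{-k-1/2}E_Q\big(\Lambda\|\cdot\|_2^k\big)\lesssim\sqrt n\,(\log n)\,\rho^{d+k+3/2}\le m^{-1}\log n\le t^2.
\]
So for each light cube $Q$ there is a polynomial $P_Q$ of degree at most $D$ with
\[
\rho^{-k-1/2}F(u_Q+\rho y)=G_{Q,g}(y)-P_Q(y)+e(y),\qquad|e|+\|\nabla e\|_2\lesssim t^2,
\]
and the same identity holds for the gradients. It shows that $|P_Q|\lesssim n^{k+1}\log n$ on the unit cube. After rounding the coefficients, we may therefore assume that $P_Q\in\cP$.

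Let $Z_Q:=\{y\in[0,1)^d:u_Q+\rho y\in Z\}$. Since $(n\rho)^{1/2-k}\log n\le t^2$, every $y\in Z_Q$ satisfies
\[
|G_{Q,g}(y)-P_Q(y)|+\|\nabla G_{Q,g}(y)-\nabla P_Q(y)\|_2\lesssim t^2.
\]
In particular, $\|\nabla P_Q(y)\|_2\le2A$ by Proposition \ref{regularity}(1). Take the triple $(y^0,b,z)\in\cJ(P_Q)$ that Proposition \ref{jets} assigns to $y$. By Proposition \ref{regularity}(2) and (3),
\begin{equation}\label{contact}
\begin{aligned}
\nabla G_{Q,g_0}(y^0)&=\nabla P_Q(y)+\cO(At^\beta)=b+\cO(At^\beta),\\
G_{Q,g_0}(y^0)&=P_Q(y)+b^\intercal(y^0-y)+\cO(At^{1+\beta})=z+\cO(At^{1+\beta}).
\end{aligned}
\end{equation}
Thus each cube of side $t$ that meets $Z_Q$ yields a triple that is based at its center and obeys the inequalities in (\ref{hit}).

\medskip
\textbf{Step III: few cubes branch.}
Call a cube $Q$ \emph{thin} if $Z_Q$ can be covered by at most $3^dL$ cubes of side $\delta$ together with at most $t^{-\omega}$ cubes of side $t$.

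Suppose that $Q$ is not thin. We choose $L$ cubes of side $t$ meeting $Z_Q$, one after another. After each choice, we exclude the cube of side $\delta$ that contains the chosen cube, and also its neighbors. At most $3^dL$ cubes of side $\delta$ are ever excluded, so there are more than $t^{-\omega}$ options at every stage. This gives at least $t^{-\omega L}$ sequences with $\delta$-separated centers.

Suppose now that $2^dJ$ light cubes of some side $\rho\in[\rho_0,1/m]$ are not thin. Sorting them by the parities of their grid coordinates, we find $J$ of them at mutual distances at least $\rho$. Together with $g_0$ and their polynomials $P_Q$, they form a configuration. By (\ref{contact}) and the previous paragraph, it has $H\ge t^{-\omega JL}$. This contradicts (\ref{few hits}).

There are $\cO(m^d)$ cubes of side larger than $1/m$, and $\cO(\log n)$ other scales. Using (\ref{heavy}) and (\ref{scales}), we conclude that the number of cubes of side at least $\rho_0$ that are not thin is
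\begin{equation}\label{not thin}
\lesssim m^d+\big(t^{-2}m^d+J\big)\log n\lesssim m^dn^\omega.
\end{equation}

\medskip
\textbf{Step IV: covering $Z$.}
Start with the $4^d$ unit cubes of $U$, and refine this cover of $Z$ as long as it contains a cube $Q$ of side at least $\rho_0$. If $Q$ is thin, replace it by the images in $Q$ of the cubes from the definition of thinness, discarding any that is contained in another. Otherwise, replace $Q$ by its $2^d$ children. The cover remains disjoint, so no cube is treated twice.

We follow the sum of $(\text{side})^{2\omega}$ over the cover. Replacing a thin cube does not increase it, because $3^dL\delta^{2\omega}+t^{\omega}\le1$. Any other replacement adds at most $2^d$. By (\ref{not thin}), the final sum is $\cO(m^dn^\omega)$. The final cubes have side at least $t\rho_0\ge1/n$, so there are $\cO(m^dn^{3\omega})$ of them.

Each final cube $Q$ has side less than $\rho_0$. By Proposition \ref{regularity}(5), only $\cO(n^\omega)$ of the affine functions $u\mapsto X_i^\intercal\bar u$ can vanish in $Q$, and they produce $\cO(n^{d\omega})$ sign patterns. Altogether, $Z$ has $\cO(m^dn^{(d+3)\omega})=o(N_n^*n^\epsilon)$ activation patterns, which proves the theorem.
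\end{proof}

\begin{remark}\label{remark}
The restriction on $k$ and $d$ enters only through (\ref{kappa}). We have $\kappa=2$ for $k\ge2$, and $\kappa=(3-d)/2$ for ReLU. The reason for the difference is that, for ReLU, the gradient of the random part of $q_f$ is only as regular as Brownian motion. The first moment calculation suggests that $Z(f,\Lambda)$ can keep branching when $d\ge4$. We expect that Theorem \ref{main} fails in this case, but we have not proved it.
\end{remark}

\section{Loss landscape}\label{sec: landscape}

We now use Corollary \ref{prune} to locate the width at which the sublevel sets of the loss become connected. The benchmark is the value of the convex problem for infinitely wide networks,
\[
\cL^*_{n,\lambda}:=\inf_{\|\mu\|\le M}\big\{\cL_n(f_\mu)+\lambda\|\mu\|\big\}.
\]

\subsection{Networks above the critical width}

\begin{theorem}\label{connected}
Suppose that $k\ge2$, or that $k=1$ and $d\le3$. Let $\epsilon>0$ and let $n$ be sufficiently large. With probability at least $1-2/n$, the following statements hold for all $N\ge N_n^*n^\epsilon$ and all $\lambda\ge0$.
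\begin{enumerate}
\item Every non-empty sublevel set $\{\theta\in\Theta(N,M):\cL_{n,\lambda}(\theta)\le c\}$ is path connected.
\item Every point of $\Theta(N,M)$ is joined to every global minimizer by a continuous path along which $\cL_{n,\lambda}$ is non-increasing.
\item The minimum of $\cL_{n,\lambda}$ over $\Theta(N,M)$ equals $\cL^*_{n,\lambda}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event of Corollary \ref{prune} for $\epsilon/2$. Call $\theta$ \emph{sparse} if at most $N/2$ of its neurons are active. For large $n$, every stationary point is joined to a sparse point at constant loss.

(1) Any two sparse points $\theta',\theta''$ of a sublevel set are connected inside it, by an argument that is standard \cite{venturi,wang,kim}. The direction of an inactive neuron can be moved freely. If we move it onto an active neuron and then transfer the weight, the active neuron changes its index at constant loss. In this way we make the active indices of $\theta'$ disjoint from those of $\theta''$. We then give the latter indices the directions that they have in $\theta''$, and interpolate the outer weights linearly. The loss is convex along this segment. Finally, we move the inactive directions to their positions in $\theta''$.

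It remains to find a sparse point in each component. The set $\Theta(N,M)$ is compact and semialgebraic, and the loss is continuous and semialgebraic. So a sublevel set has finitely many components, each of which is compact and connected by semialgebraic paths \cite[Chapter 2]{bcr}. A minimizer of the loss over one component is then a local minimizer on $\Theta(N,M)$. Hence it is stationary, and its component contains a sparse point.

(2) By Hardt's theorem \cite[Theorem 9.3.2]{bcr}, there are levels $c_0<\dots<c_p$, running from the minimum to the maximum, such that the loss is a semialgebraically trivial fibration over each interval $(c_{i-1},c_i)$. From a point with loss in $(c_{i-1},c_i)$, we follow a section of this fibration downward. It is a bounded semialgebraic curve, so it has a limit at the level $c_{i-1}$. From a point with loss $c_i>c_0$, we use (1) to find a semialgebraic path to a global minimizer inside $\{\cL_{n,\lambda}\le c_i\}$. The loss is piecewise monotone along this path. Thus some initial piece is non-increasing and ends below $c_i$. After finitely many such moves we reach the set of global minimizers, which is path connected by (1).

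(3) The vector $(f_\mu(X_i))_{i=1}^n$ is $\|\mu\|$ times a point of the convex hull of $\{\pm\phi(v):v\in\bS^d\}$. By Carath\'eodory's theorem, $\cL^*_{n,\lambda}$ is therefore attained in $\Theta(n+1,M)$. The minimizer is stationary, so Corollary \ref{prune} reduces it to at most $N$ active neurons.
\end{proof}

Theorem \ref{connected} does not assert that every local minimizer is global. Duplicating neurons can create flat local minimizers at any width \cite{fukumizu}. The theorem shows that one can always leave such a point without climbing.

We next check that networks of this width retain the statistical rate. Let
\[
\Gamma(f):=n\big(\cL_n(h)-\cL_n(f)\big)=\sum_{i=1}^n\Big(2\eta_i(f-h)(X_i)-(f-h)^2(X_i)\Big).
\]
From now on, constants may also depend on $h$ and $V$. In the proofs we again take $V=1$. The following estimate is standard.

\begin{lemma}\label{finite width}
There are constants $c_1,C_2>0$ such that, for each $N$, with probability $1-\cO(n^{-2})$,
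\[
\Gamma(f_\theta)+c_1n\|f_\theta-h\|^2_{L^2(\tau_d)}\le C_2N\log n\qquad\text{for all }\theta\in\Theta(N,M).
\]
\end{lemma}

\begin{proof}
For fixed $f\in\cG_{\sigma_k}(M)$, we have $|f-h|\le M+\gamma(h)$. Hence
\[
\bE e^{\Gamma(f)/4}=\Big(\bE e^{-(f-h)^2(X_1)/8}\Big)^n\le e^{-c_1n\|f-h\|^2_{L^2(\tau_d)}/4}.
\]
The class $\{f_\theta:\theta\in\Theta(N,M)\}$ has an $n^{-2}$-net of size $n^{\cO(N)}$ in the supremum norm. Markov's inequality and a union bound prove the claim on the net. If $\max_i|\eta_i|\le\sqrt{6\log n}$, then passing to the net changes the left side by $\cO(1)$.
\end{proof}

\begin{corollary}\label{rate}
In Theorem \ref{connected}, let $\gamma(h)\le M$, $\lambda=0$ and $N=\lceil N_n^*n^\epsilon\rceil$. With probability $1-\cO(1/n)$, every global minimizer $\theta$ satisfies
\[
\|f_\theta-h\|_{L^2(\tau_d)}^2\lesssim n^{-\frac{d+2k+1}{2d+2k+1}+\epsilon}\log n.
\]
\end{corollary}

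\begin{proof}
By Theorem \ref{connected}(3), $\Gamma(f_\theta)\ge0$. Now apply Lemma \ref{finite width}.
\end{proof}

By Lemma \ref{multiplier}, $\cG_{\sigma_k}(M)$ contains a ball of the functions in $H^{D/2}(\bS^d)$ of parity $(-1)^{k+1}$. So the exponent in Corollary \ref{rate} is the minimax one up to $\epsilon$, by the classical lower bound \cite{stone}.

\subsection{Networks below the critical width}

The next theorem shows that none of the three statements of Theorem \ref{connected} holds with a smaller exponent. It is valid for all $k,d\in\bN$.

\begin{theorem}\label{disconnected}
Let $\lambda=0$. Suppose that $\gamma(h)<M$ and that $h$ takes both positive and negative values. There are constants $N_0,c>0$ such that, with probability tending to one, the following holds for all $N_0\le N\le cN_n^*/\log n$. The minimum of $\cL_{n,0}$ over $\Theta(N,M)$ is strictly larger than $\cL^*_{n,0}$, and the set of minimizers is disconnected.
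\end{theorem}

\begin{proof}
We first show that an infinitely wide network gains $\Gamma\gtrsim m^d$ by fitting the noise. Let $e_1,\dots,e_K$ be an orthonormal basis of the spherical harmonics of degrees $\ell\le c_2m$ with $\ell\equiv k+1\bmod2$, where $c_2>0$ is a small constant. Then $K\asymp(c_2m)^d$, and $\sum_je_j(x)^2=K$ by the addition formula. So the empirical Gram matrix $\Sigma$ of this basis satisfies $\bE\|\Sigma-I\|_F^2\le K^2/n\to0$. Put
\[
b_j:=\frac1{\sqrt n}\sum_{i=1}^n\eta_ie_j(X_i),\qquad g:=\frac1{\sqrt n}\sum_{j=1}^Kb_je_j.
\]
Given the inputs, $b\sim\cN(0,\Sigma)$. With probability tending to one, we thus have $K/2\le\|b\|_2^2\le2K$ and
\[
\Gamma(h+g)=2\|b\|_2^2-b^\intercal\Sigma b\ge K/4.
\]
By Lemma \ref{multiplier}, $\gamma(g)\lesssim(c_2m)^{D/2}\sqrt{K/n}\lesssim c_2^{d+k+1/2}$. We fix $c_2$ so small that $h+g\in\cG_{\sigma_k}(M)$.

Apply Lemma \ref{finite width} with the width $\lfloor cm^d/\log n\rfloor$, which covers all smaller widths. If $c$ is small enough, then $\Gamma(f_\theta)\le C_2cm^d<K/4$ on $\Theta(N,M)$. This proves the first claim.

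Let $\theta$ be a minimizer over $\Theta(N,M)$. Suppose that one of its neurons is inactive. Then the functions $(1-z)f_\theta(x)\pm zM\sigma_k(x^\intercal v)$, with $z\in[0,1]$ and $v\in\bS^d$, are all realized in $\Theta(N,M)$. Differentiating at $z=0$ gives the optimality condition for the convex problem over $\cG_{\sigma_k}(M)$, which contradicts the first claim. Hence all neurons of a minimizer are active, and the vector $(\sgn a_l)_{l=1}^N$ is locally constant on the set of minimizers.

It now suffices to show that a minimizer has weights of both signs, because permuting its neurons then changes this vector. Since $h$ is continuous and changes sign, its $L^2(\tau_d)$ distance $\Delta$ from the functions of constant sign is positive. By sampling from a measure representing $h$, we find $N_0$ and a fixed $\theta_0\in\Theta(N_0,M)$ with $\|f_{\theta_0}-h\|^2_{L^2(\tau_d)}\le c_1\Delta^2/2$. For $N\ge N_0$, a minimizer has $\Gamma(f_\theta)\ge\Gamma(f_{\theta_0})$. Lemma \ref{finite width} and the law of large numbers give
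\[
c_1\|f_\theta-h\|^2_{L^2(\tau_d)}\le\frac{C_2cm^d-\Gamma(f_{\theta_0})}{n}<c_1\Delta^2
\]
with probability tending to one. So $f_\theta$ changes sign, and therefore so do its weights.
\end{proof}

\section{Conclusion}\label{sec: conclusion}

For shallow ReLU$^k$ networks trained on noisy data, with $k\ge2$ or $d\le3$, we have shown that the sublevel sets of the loss become connected at the width $n^{d/(2d+2k+1)+o(1)}$. This is also the width that balances approximation and estimation. In this model, over-parameterization is therefore not needed to remove spurious valleys. The reason is that the label noise limits the number of neurons that can be stationary at the same time.

Several questions remain. First, for ReLU in dimension $d\ge4$ we only have the lower bound of Theorem \ref{disconnected}, and Remark \ref{remark} suggests that the true threshold is larger. Second, our proof uses the uniform distribution on the sphere and a fixed norm bound. The H\"older classes of low smoothness in \cite{yz} need a bound $M$ that grows polynomially in $n$, and for them the natural conjecture is the threshold $n^{d/(d+2\alpha)+o(1)}$, where $\alpha$ is the smoothness. The obstacle is Proposition \ref{regularity}, whose bounds grow with $M$. Finally, Theorem \ref{connected} provides descent paths but no running time. It would be valuable to know how fast gradient methods that recycle redundant neurons converge at this width.

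\begin{thebibliography}{99}
\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.}, 18, 2017.
\bibitem{baturin} S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.
\bibitem{berman} S. M. Berman. Local nondeterminism and local times of Gaussian processes. \emph{Indiana Univ. Math. J.}, 23, 1973.
\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{boucheron} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9, 2005.
\bibitem{boumal} N. Boumal, V. Voroninski and A. S. Bandeira. The non-convex Burer--Monteiro approach works on smooth semidefinite programs. \emph{NeurIPS}, 2016.
\bibitem{bulinskaya} E. V. Bulinskaya. On the mean number of crossings of a level by a stationary Gaussian process. \emph{Theory Probab. Appl.}, 6, 1961.
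\bibitem{cho} Y. Cho and L. K. Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem{dedios} J. de Dios and J. Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.
\bibitem{delgrande} L. Del Grande, C. Brune and M. Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.
\bibitem{freeman} C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. \emph{ICLR}, 2017.
\bibitem{fukumizu} K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. \emph{Neural Networks}, 13, 2000.
\bibitem{garipov} T. Garipov, P. Izmailov, D. Podoprikhin, D. Vetrov and A. G. Wilson. Loss surfaces, mode connectivity, and fast ensembling of DNNs. \emph{NeurIPS}, 2018.
\bibitem{haeffele} B. D. Haeffele and R. Vidal. Global optimality in neural network training. \emph{CVPR}, 2017.
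\bibitem{kim} S. Kim, A. Mishkin and M. Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. \emph{ICLR}, 2025. arXiv:2411.07729.
\bibitem{meyer} M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.}, 28, 2000.
\bibitem{nguyen} Q. Nguyen. On connected sublevel sets in deep learning. \emph{ICML}, 2019.
\bibitem{parhi} R. Parhi and R. D. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. \emph{IEEE Trans. Inform. Theory}, 69, 2023.
\bibitem{polyanskiy} Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.
\bibitem{safran} I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. \emph{ICML}, 2018.
\bibitem{siegelxu} J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.}, 24, 2024.
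\bibitem{stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10, 1982.
\bibitem{venturi} L. Venturi, A. S. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem{wang} Y. Wang, J. Lacotte and M. Pilanci. The hidden convex optimization landscape of two-layer ReLU neural networks: an exact characterization of the optimal solutions. arXiv:2006.05900, 2020.
\bibitem{yz} Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. arXiv:2304.01561, 2023.
\bibitem{yz2} Y. Yang and D.-X. Zhou. Nonparametric regression using over-parameterized shallow ReLU neural networks. \emph{J. Mach. Learn. Res.}, 25, 2024.
\bibitem{yomdin} Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. \emph{Math. Ann.}, 264, 1983.
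\bibitem{yomdincomte} Y. Yomdin and G. Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.
\end{thebibliography}
\end{document}
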